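# High-Frequency Limits of Sampling Methods Regularized by the Generalized Discrepancy Principle: The Visual Hull and an Exponential Noise Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract** Kirsch's method and the linear sampling method image an obstacle through the norm of a Tikhonov solution, with the parameter usually chosen by the generalized discrepancy principle (GDP). We let the wavenumber $k$ and the noise level $\delta$ vary together, in two and three dimensions, and show that the set being imaged depends on their relation. The visual hull of an obstacle consists of the points through which every line meets the obstacle. For a connected planar obstacle it is the convex hull. We first prove, for an arbitrary data operator, that the $L^2$ norm of the indicator on a compact part of the visual hull is at most a constant times its $L^2$ norm on the obstacle, unless the relative noise level is exponentially small in $k$. We then treat smooth sound-soft obstacles that are strictly star-shaped, or are almost any member of a smoothly expanding family, for $k$ outside a set of finite measure. If $k\to\infty$, $\delta$ lies below a fixed negative power of $k$, and $\log(1/\delta)=o(k)$, both methods recover the visual hull. An averaged version holds at a fixed noise level. If $\log(1/\delta)/k\to\infty$, Kirsch's method with the same explicit cut-off recovers the obstacle.

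**Keywords** Generalized discrepancy principle · Tikhonov regularization · Noisy operator · Factorization method · Linear sampling method · High-frequency scattering

## 1 Introduction

Sampling methods reduce the reconstruction of an obstacle $D\subset\mathbb R^d$, $d=2,3$, to a family of ill-posed linear equations

$$Aw=r_z,\qquad r_z(\theta)=e^{-ik\theta\cdot z},\tag{1}$$

one for each sampling point $z$. Here $\theta$ runs over the unit sphere and $A$ is built from the far-field operator $F$. The linear sampling method (LSM) [5,7] takes $A=F$, and Kirsch's method [14] takes $A=(F^*F)^{1/4}$. Our assumptions on the data are the following.

**A1:** $D$ is a nonempty bounded open set with $C^\infty$ boundary and connected exterior. It is sound-soft, and $F$ is normalized so that $I+F$ is unitary.

**A2:** The vector $r_z$ is exact, while $A$ is known only through an operator $\widetilde A$ with $\|\widetilde A-A\|\le\delta_A$, where $0<\delta_A<1$.

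One computes the Tikhonov solution

$$w_{\lambda,z}=\operatorname*{argmin}_w\{\|\widetilde Aw-r_z\|^2+\lambda^2\|w\|^2\},\tag{2}$$

and GDP [18] selects $\lambda$ from the equation

$$\|\widetilde Aw_{\lambda,z}-r_z\|=\delta_A\|w_{\lambda,z}\|.\tag{3}$$

The points where $\|w_{\lambda,z}\|$ is comparatively small form the reconstruction.

Bazán [4] solved (3) by a globally convergent fixed-point iteration. In his third example he reconstructed a nonconvex kite from data with 5% noise. That example raises the question studied here: which set does such a picture approximate when the noise is not negligible?

The convergence theory known to us fixes $k$ and lets the noise vanish. Hanke [10] and Arens and Lechleiter [2] analyze LSM in this limit. Pelekanos and Leem [19] and Zhang and Zhang [24] obtain sharp rates for related regularized indicators, and [24] also discusses, qualitatively, a loss of detail in concave regions. These rates are logarithmic in the noise level, so it is natural to try to improve the picture by raising the frequency. We show that, inside concavities, this makes the noise requirement exponentially more severe.

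For an open set $V$, define its *visual hull* (the term is Laurentini's [17]) by

$$\widehat V=\{z:\ \text{every line through }z\text{ meets }V\}.\tag{4}$$

Let $\omega(z)$ be the fraction of directions in which the line through $z$ misses $\overline D$. Put $\delta=\delta_A$ for LSM and $\delta=\delta_A^2$ for Kirsch's method. Our results are as follows.

- **Bounded contrast (Theorem 3.4).** Let $Z\subset\widehat V$ be compact. If $\delta_A\ge e^{-ck}\|\widetilde A\|$, the $L^2(Z)$ norm of the indicator is at most a constant times its $L^2(V)$ norm. This holds for every operator $\widetilde A$, hence for every type of scatterer.

- **The hull is recovered (Theorem 5.1).** Let $k\to\infty$, $\delta\le k^{-2d-3}$ and $\log(1/\delta)=o(k)$. For both methods and $z\notin\partial D$, the residual norm in (3) lies asymptotically between $\frac12\sqrt{\omega(z)}$ and $\sqrt{\omega(z)}$. It tends to zero on all of $\widehat D$. Theorem 5.2 gives an averaged version for fixed $\delta$.

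- **The exponential scale is sharp (Theorem 5.4).** At each point outside $\overline D$, Kirsch's indicator is exponentially large once $\delta_A\le e^{-\beta k}$, where $\beta$ depends on the point.

The last two results assume A1–A2, require $D$ to be *admissible*, and exclude a set of wavenumbers of finite measure. We prove that every strictly star-shaped obstacle is admissible, and so is almost every member of any smoothly expanding family of obstacles.

The role of convexity in the continuation of high-frequency waves goes back to John [12] and to Hrycak and Isakov [11]. The closest work in that direction is by García-Ferrero, Rüland and Zatoń [9], who contrast Runge approximation on convex and nonconvex sets. A convex set also arises, for a different reason, when only one far-field pattern is available [15]. These papers do not determine the limit of a sampling indicator.

To do so we need a version of Kirsch's range identity whose constants are polynomial in $k$ and $\log(1/\delta)$ (Lemma 4.4). We obtain it by averaging over the motion of the eigenvalues of $I+F$. The averaging follows the idea of Wegner's estimate [22], and the motion of these eigenvalues is familiar from inside–outside duality [8]. Discarding a small set of frequencies to gain polynomial bounds is in the spirit of [16].

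Section 2 collects notation and a variational formula for the indicator. Section 3 proves the contrast bound, and Section 4 the range estimates. The limit theorems are in Section 5, followed by two examples and a short conclusion.

## 2 Preliminaries

Let $\mathbb S$ be the unit sphere with its rotation-invariant probability measure, and write $|\Omega|$ for the measure of $\Omega\subset\mathbb S$. Inner products are linear in the first argument. For $u\in L^2(\mathbb S)$, the Herglotz wave with density $u$ is

$$v_u(x)=\langle u,r_x\rangle .$$

Throughout, $k\ge1$ and $\ell(s)=1+\log(1/s)$. The ball of radius $a$ about the origin is $B_a$. The constants $C,c>0$ may change from line to line. They depend on the sets involved, but not on $k$, the noise level or $\widetilde A$.

Define

$$\mathsf m(u)=\|\widetilde A^*u\|+\delta_A\|u\|,\qquad N(z)=\sup_{u\ne0}\frac{|v_u(z)|}{\mathsf m(u)},\qquad \rho(z)=\delta_AN(z).\tag{5}$$

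With $|F|=(F^*F)^{1/2}$ and $\delta$ as in the introduction, put

$$\|u\|_\delta=\|(|F|+\delta)^{1/2}u\|.\tag{6}$$

**Lemma 2.1** *Let $\widetilde A$ be bounded and $\delta_A>0$.*

*(a) If $\lambda>0$ solves (3), then $\|w_{\lambda,z}\|=N(z)$ and the residual norm is $\rho(z)$. Such a $\lambda$ exists whenever $\widetilde A$ has dense range.*

*(b) With $T=(\widetilde A\widetilde A^*+\delta_A^2)^{-1/2}$,*

$$2^{-1/2}\|Tr_z\|\le N(z)\le\|Tr_z\|.\tag{7}$$

*(c) Under A1–A2, for either method,*

$$\delta_A\|u\|_\delta\le2\sqrt\delta\,\mathsf m(u).\tag{8}$$

*Proof* (a) Write $w=w_{\lambda,z}$. From $r_z=\widetilde Aw+(r_z-\widetilde Aw)$ and (3) we get $|v_u(z)|\le\|w\|\mathsf m(u)$ for all $u$. For $u=(\widetilde A\widetilde A^*+\lambda^2)^{-1}r_z$ we have $w=\widetilde A^*u$ and $r_z-\widetilde Aw=\lambda^2u$. Hence

$$v_u(z)=\|w\|^2+\lambda^2\|u\|^2=\|w\|\mathsf m(u).$$

If the range is dense, the ratio of the residual norm to $\|w_{\lambda,z}\|$ tends to $0$ as $\lambda\to0$ and to $\infty$ as $\lambda\to\infty$. So (3) has a root.

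(b) This follows from $\|T^{-1}u\|\le\mathsf m(u)\le\sqrt2\|T^{-1}u\|$.

(c) By A2, $\|A^*u\|+\delta_A\|u\|\le2\mathsf m(u)$. For Kirsch's method, $\|u\|_\delta\le\|Au\|+\delta_A\|u\|$. For LSM, normality of $F$ gives

$$\sqrt\delta\|u\|_\delta\le\|(|F|+\delta)u\|\le\|F^*u\|+\delta\|u\|.\qquad\square$$

We use (5) as the definition of the indicator, whether or not (3) has a root.

We next recall the scattering problem [6]. Let $\Phi$ be the radiating fundamental solution, and normalize far-field patterns so that $\Phi(\cdot,y)$ has pattern $r_y$. Then

$$\operatorname{Im}\Phi(x,y)=\kappa\langle r_y,r_x\rangle,$$

where $\kappa=1/4$ for $d=2$ and $\kappa=k/4\pi$ for $d=3$. Also $|\Phi(x,y)|\le Ck^{(d-3)/2}$ when $|x-y|\ge c$.

Let $Hu=v_u|_{\partial D}$. Let $Yu\in L^2(\partial D)$ be the outward normal derivative of the total field produced by $v_u$. Green's formula shows that the scattered field has pattern $-H^*Yu$, and that

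$$v_u(x)=\int_{\partial D}\Phi(x,y)\,Yu(y)\,ds(y),\qquad x\in\overline D.\tag{9}$$

The normalization in A1 is

$$F=-2i\kappa H^*Y,\qquad S=I+F\ \text{ unitary}.\tag{10}$$

The operators $H$ and $Y$ are Hilbert–Schmidt, so $F$ is of trace class.

## 3 Bounded Contrast on the Visual Hull

No scatterer enters this section. Let $\mathcal P_m$ be the space of polynomials of degree at most $m$ on $\mathbb S$, and let $P_m$ be the orthogonal projection onto it. Its dimension is at most $C(1+m)^{d-1}$.

**Lemma 3.1** *(a) If $m\ge8k|x|$, then $r_x$ is within $e^{-m}$ of $\mathcal P_m$ in the maximum norm.*

*(b) Fix $a>0$. Then $\|v_u\|_{L^2(B_a)}\le Ck^{(1-d)/2}\|u\|$. For large $k$,*

$$\|P_{ak/3}u\|\le Ck^{(d-1)/2}\|v_u\|_{L^2(B_a)}.$$

*Proof* (a) With $M=\lfloor m\rfloor+1$, the Taylor remainder is at most $(k|x|)^M/M!\le(e/8)^M\le e^{-m}$.

(b) Let $u_n$ be the spherical harmonic components of $u$, and put $\mu=n+d/2-1$. By the Funk–Hecke formula, the waves $v_{u_n}$ are orthogonal on $B_a$, and

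$$\|v_{u_n}\|^2_{L^2(B_a)}=c_dk^{-d}\|u_n\|^2\int_0^{ak}J_\mu(s)^2s\,ds.$$

We claim that

$$cx\le\int_0^xJ_\mu(s)^2s\,ds\le Cx\qquad(x\ge1,\ 0\le\mu\le x/2).\tag{11}$$

The function $y=\sqrt sJ_\mu(s)$ solves $y''+qy=0$ with $q=1-(\mu^2-\frac14)/s^2$. On $[x,\infty)$, $q$ is monotone and lies in $[\frac34,\frac54]$. The energy $E=y'^2+qy^2$ tends to $2/\pi$ and satisfies $|(\log E)'|\le|(\log q)'|$. Hence $c\le E(x)\le C$.

By Lommel's formula [21], the integral in (11) equals $\frac x2(E-yy'/x)$, evaluated at $x$. Since $|yy'|\le E/\sqrt3$, (11) follows.

For large $k$, (11) applies to all $n\le ak/3$, which gives the second inequality in (b). For the first, split $u$ by $P_{8ak}$. Apply (11) on $B_{24a}$ to the low degrees, and part (a) to the rest. Bounded $k$ is covered by enlarging $C$. □

We decompose waves into Gaussian beams. For $\theta\in\mathbb S$ and a Borel set $\Omega\subset\mathbb S$, let

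$$g_\theta(\theta')=\gamma^{-1}e^{k(\theta\cdot\theta'-1)},\qquad\chi_\Omega=\int_\Omega g_\theta\,d\theta,$$

where $\gamma\ge ck^{(1-d)/2}$ makes $\int g_\theta=1$. Then $0\le\chi_\Omega\le1$, $\chi_{\mathbb S}=1$ and $\int\chi_\Omega=|\Omega|$. As $k\to\infty$, $\chi_\Omega$ tends in $L^2$ to the characteristic function of $\Omega$.

**Lemma 3.2** *Fix $\epsilon,R>0$.*

*(a) For $|s|\le R$, the function $g_\theta r_{-s\theta}$ is within $Ce^{-ck}$ of $\mathcal P_{\epsilon k}$ in the maximum norm.*

*(b) If $|x-z|\le R$ and $x$ is at distance at least $\epsilon$ from the line $z+\mathbb R\theta$, then $|\langle g_\theta r_z,r_x\rangle|\le Ce^{-ck}$.*

*Proof* (a) The function is $\gamma^{-1}f(\theta\cdot\theta')$, where $f(t)=e^{k(t-1)+ikst}$. On the ellipse $t=\cos(\phi+i\eta)$, $\phi\in\mathbb R$,

$$k^{-1}\log|f|\le\sqrt{\cosh^2\eta+s^2\sinh^2\eta}-1\le\tfrac12(1+R^2)\sinh^2\eta .$$

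Fix $\eta>0$ so small that the right side is at most $\epsilon\eta/2$. By Bernstein's theorem [20, Theorem 8.2], there is a polynomial of degree $n$ whose error on $[-1,1]$ is at most $2e^{-n\eta}(e^\eta-1)^{-1}$ times the maximum of $|f|$ on the ellipse. Take $n=\lfloor\epsilon k\rfloor$.

(b) Put $\zeta=\theta+i(x-z)$. By rotation invariance and analytic continuation,

$$\langle g_\theta r_z,r_x\rangle=\gamma^{-1}e^{-k}\int e^{k\theta'\cdot\zeta}d\theta'=\gamma^{-1}e^{-k}\int e^{k\xi\theta_1'}d\theta',\qquad\xi^2=\zeta\cdot\zeta.$$

Let $s=\theta\cdot(x-z)$, and let $h$ be the distance from $x$ to the line. Then $\xi^2=(1+is)^2-h^2$. Since $(1+is)^2$ never lies on $(-\infty,0]$, we have $|\xi^2|<1+s^2+h^2$. Therefore

$$2(\operatorname{Re}\xi)^2=|\xi^2|+\operatorname{Re}\xi^2<2.$$

By compactness, $|\operatorname{Re}\xi|\le1-c$. □

The next lemma is a form of the geometric control principle [3]. We need an exponentially small remainder, so we give a direct proof.

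**Lemma 3.3** *Let $V$ be bounded and open.*

*(a) Let $\Omega\subset\mathbb S$ be compact, and suppose that $z+\mathbb R\theta$ meets $V$ for every $\theta\in\Omega$. There is $\epsilon>0$ such that, for all $u$ and all $p\in\mathcal P_{\epsilon k}$,*

$$|\langle u,\chi_\Omega r_zp\rangle|\le C\big(k^{(d-1)/2}\|v_u\|_{L^2(V)}+e^{-ck}\|u\|\big)\|p\|.\tag{12}$$

*(b) If $Z\subset\widehat V$ is compact, then*

$$\|v_u\|_{L^2(Z)}\le C\|v_u\|_{L^2(V)}+Ce^{-ck}\|u\|,\tag{13}$$

$$\max_Z|v_u|\le Ck^{(d-1)/2}\|v_u\|_{L^2(V)}+Ce^{-ck}\|u\|.\tag{14}$$

*Proof* We may assume that $k$ is large.

(a) By compactness there is $a>0$ such that each of the lines contains the center of a ball of radius $a$ lying in $V$. Put $\epsilon=a/9$. Choose a finite Borel partition $\{\Omega_i\}$ of $\Omega$ and points $y_i=z+s_i\theta_i$, with $\theta_i\in\Omega$, such that

$$y_i+B_a\subset V,\qquad |s_i||\theta-\theta_i|\le\epsilon/8\quad(\theta\in\Omega_i).$$

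For $\theta\in\Omega_i$ we have

$$g_\theta r_{z-y_i}=(g_\theta r_{-s_i\theta})\,r_{s_i(\theta-\theta_i)}.$$

By Lemmas 3.1(a) and 3.2(a), both factors are uniformly within $Ce^{-ck}$ of $\mathcal P_{\epsilon k}$. Both are bounded by $Ck^{(d-1)/2}$. Multiply by $p$ and integrate over $\theta\in\Omega_i$. The function $f_i=\chi_{\Omega_i}r_{z-y_i}p$ then satisfies

$$\|f_i\|\le\|p\|,\qquad\|(I-P_{ak/3})f_i\|\le Ce^{-ck}\|p\|.$$

Consequently,

$$|\langle u,\chi_{\Omega_i}r_zp\rangle|=|\langle\overline{r_{y_i}}u,f_i\rangle|\le\big(\|P_{ak/3}(\overline{r_{y_i}}u)\|+Ce^{-ck}\|u\|\big)\|p\|.$$

The wave with density $\overline{r_{y_i}}u$ is $v_u(y_i+\cdot)$. Apply Lemma 3.1(b) and sum over $i$.

(b) For $z\in Z$, use (12) with $\Omega=\mathbb S$ and $p=P_{\epsilon k}(\overline{r_z}u)$. The left side of (12) is $\|p\|^2$, so $\|p\|$ is bounded by the right side of (14).

For $|x|\le\epsilon/8$, Lemma 3.1(a) gives $|v_u(z+x)-v_p(x)|\le e^{-\epsilon k}\|u\|$. Moreover $|v_p|\le\|p\|$ and $\|v_p\|_{L^2(B_{\epsilon/8})}\le Ck^{(1-d)/2}\|p\|$. This proves (13) and (14) on $z+B_{\epsilon/8}$. Finitely many such balls cover $Z$. □

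We can now state the first main result.

**Theorem 3.4** *Let $V$ be bounded and open, and let $Z\subset\widehat V$ be compact. There are $C,c>0$, depending only on $V$ and $Z$, with the following properties.*

*(a) For every bounded operator $T$ on $L^2(\mathbb S)$,*

$$\Big(\int_Z\|Tr_z\|^2dz\Big)^{1/2}\le C\Big(\int_V\|Tr_z\|^2dz\Big)^{1/2}+Ce^{-ck}\|T\|.\tag{15}$$

*(b) For every bounded $\widetilde A$ and every $\delta_A>0$ with $\delta_A\ge e^{-ck}\|\widetilde A\|$,*

$$\|N\|_{L^2(Z)}\le C\|N\|_{L^2(V)}.\tag{16}$$

*Proof* (a) Let $Z\cup V\subset B_R$ and $P=P_{8Rk}$. By Lemma 3.1(a), replacing $Tr_z$ by $TPr_z$ causes an error of at most $e^{-8Rk}\|T\|$.

Take an orthonormal basis $\{e_j\}$ of the range of $TP$, and put $u_j=PT^*e_j$. There are at most $Ck^{d-1}$ of these vectors, each of norm at most $\|T\|$, and

$$\|TPr_z\|^2=\sum_j|v_{u_j}(z)|^2.$$

Square (13) for each $u_j$ and add. The factor $k^{d-1}$ is absorbed by reducing $c$.

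(b) Apply (a) to the operator $T$ of (7), whose norm is at most $1/\delta_A$. The hypothesis, together with the choice $u=r_z$ in (5), gives

$$e^{-ck}/\delta_A\le2/(\|\widetilde A\|+\delta_A)\le2N(z)$$

for every $z$. So the remainder is at most $C\|N\|_{L^2(V)}$. □

Part (a) also covers truncated Picard series and other spectral filters with a parameter independent of $z$. No filter whose norm grows more slowly than $e^{ck}$ can be bounded in mean square on $D$ and unbounded in mean square on a compact part of $\widehat D$.

## 4 Range Estimates for Large Wavenumbers

To identify the limit of the indicator we must bound it inside $D$. At a fixed wavenumber this is done by Kirsch's range identity [14], which rests on a coercivity constant obtained by compactness. We replace that step by an averaging argument.

### 4.1 Averaging over the Obstacle

An *expanding family* consists of obstacles $D_t$, $0\le t\le1$, satisfying A1, whose boundaries move smoothly with outward normal velocity $b>0$. The thin parallel bodies of any obstacle form such a family. If $D$ is *strictly star-shaped*, meaning that $x\cdot\nu>0$ on $\partial D$ after a translation, where $\nu$ is the outward normal, then its dilates form another.

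For $K\ge1$, let $\mathbb E_K$ denote the average over $(t,k)\in[0,1]\times[K,2K]$.

**Lemma 4.1** *For an expanding family, $F$ is continuously differentiable in $t$ in the trace norm, and*

$$\partial_tS=-iSQ,\qquad Q=2\kappa Y^*bY\ge0.\tag{17}$$

*Uniformly in $t$,*

$$\frac1K\int_K^{2K}\|Y\|_{HS}^2\,dk\le CK^2.\tag{18}$$

*Proof* By the domain derivative formula [6,13], the derivative of the far-field pattern is the pattern of the radiating solution with boundary values $-bYu$.

Let $G$ be the single-layer operator on $\partial D_t$. We have $GY=H$ by (9), and $G-G^*=2i\kappa HH^*$. Hence

$$Y^*G=H^*+2i\kappa Y^*HH^*=S^*H^*.$$

The radiating solution with boundary values $f=G\varphi$ therefore has pattern $H^*\varphi=SY^*f$. Every smooth $f$ has this form unless $k^2$ is a Dirichlet eigenvalue of $D_t$, and continuity in $k$ covers those values. This proves (17). Its right side is continuous in the trace norm, because the kernel of $Y$ depends continuously on $t$.

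For (18), let $U(x,\theta,k)$ be the total field of the plane wave $e^{ik\theta\cdot x}$. The eigenfunction expansion theorem [23] states that

$$a\mapsto f=\int_0^\infty\!\!\int_{\mathbb S}a(\theta,k)U(\cdot,\theta,k)\,k^{d-1}d\theta\,dk$$

is a constant multiple of a unitary map from $L^2(k^{d-1}d\theta\,dk)$ onto $L^2(\mathbb R^d\setminus\overline{D_t})$. It turns multiplication by $k^2$ into the Dirichlet operator $-\Delta$.

Let $a$ be supported in $K\le k\le2K$. Elliptic regularity gives $\|f\|_{H^4}\le CK^4\|f\|_{L^2}$. The Gagliardo–Nirenberg inequality then gives $\|\nabla f\|_\infty\le CK^{1+d/2}\|f\|_{L^2}$. By duality in $a$,

$$\int_K^{2K}\!\!\int_{\mathbb S}|\partial_\nu U(y,\theta,k)|^2k^{d-1}d\theta\,dk\le CK^{d+2},\qquad y\in\partial D_t.$$

The function $\partial_\nu U$ is the kernel of $Y$, so integration in $y$ yields (18). The elliptic constants are uniform over the family. □

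**Lemma 4.2** *For an expanding family and $0<s<1$,*

$$\mathbb E_K\|Y(|F|+s)^{-1}\|_{HS}^2\le Cs^{-1}K^{2-d}\big(K^d+\ell(s)^{d-1}\big).\tag{19}$$

*Proof* Put $q=1-s$. On the unit circle, the Poisson kernel satisfies

$$\mathsf p(\zeta)=1+2\operatorname{Re}\sum_{n\ge1}q^n\zeta^n=\frac{1-q^2}{|1-q\zeta|^2}\ge\frac{s}{(|\zeta-1|+s)^2}.$$

Since $b\ge c$, it follows that

$$\operatorname{tr}(\mathsf p(S)Q)\ge c\kappa s\|Y(|F|+s)^{-1}\|_{HS}^2.$$

Fix $k$, let $\zeta_j$ be the eigenvalues of $S$, and define

$$\Psi(t)=-\operatorname{Im}\sum_{n\ge1}\frac{q^n}{n}\operatorname{tr}(S^n-I)=\sum_j\arg(1-q\zeta_j).$$

Termwise differentiation and (17) give

$$\Psi'=\operatorname{Re}\sum_{n\ge1} q^n\operatorname{tr}(S^nQ)=\tfrac12\operatorname{tr}\big((\mathsf p(S)-I)Q\big).$$

Thus

$$\int_0^1\operatorname{tr}(\mathsf p(S)Q)\,dt=\int_0^1\operatorname{tr}Q\,dt+2\Psi(1)-2\Psi(0).\tag{20}$$

It remains to bound $\Psi$. We have $|\arg(1-q\zeta_j)|\le\min(\pi/2,|\zeta_j-1|/s)$, and the numbers $|\zeta_j-1|$ are the singular values of $F$.

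Let all $D_t$ lie in $B_R$, and put $m=8Rk+\ell(s)$. By Lemma 3.1(a), $\|(I-P_m)H^*\|_{HS}\le Ce^{-m}\le Cs$. Bound the first $\dim\mathcal P_m$ terms of $\Psi$ by $\pi/2$. Bound the others by the singular values of $(I-P_m)F$, divided by $s$. With (10) this gives

$$|\Psi|\le Cm^{d-1}+s^{-1}\|(I-P_m)F\|_{\rm tr}\le Cm^{d-1}+C\kappa\|Y\|_{HS}.$$

By (18), the average of the right side of (20) over $K\le k\le2K$ is at most $C(K^d+\ell(s)^{d-1})$. Since $\kappa\ge cK^{d-2}$, (19) follows. □

### 4.2 Admissible Obstacles

We call $D$ *admissible* if there are a constant $C$ and a set $\mathcal E\subset[1,\infty)$ of finite Lebesgue measure such that

$$\|Yu\|\le Ck^2\ell(\delta)^{(d+1)/2}\|u\|_\delta\tag{21}$$

for all $k\notin\mathcal E$, all $0<\delta<1$ and all $u$. In particular, $\|Y\|\le Ck^2$ for these $k$.

Some wavenumbers must be excluded. For a ball at a Dirichlet eigenvalue, there is a density with $Fu=0$ and $Yu\ne0$.

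**Theorem 4.3** *In every expanding family, $D_t$ is admissible for almost every $t$. Every strictly star-shaped obstacle is admissible.*

*Proof* Define

$$X(t,k)=\|Y\|_{HS}^2+\int_0^1\|Y(|F|+s)^{-1}\|_{HS}^2\,\ell(s)^{-d-1}ds.$$

Since $\int_0^1s^{-1}\ell(s)^{-2}ds=1$, estimates (18) and (19) give $\mathbb E_KX\le CK^2$. So the set where $X>k^4$ has measure at most $C/K$ in $[0,1]\times[K,2K]$. Sum over dyadic $K$ and apply Fubini's theorem. For almost every $t$, the set $\mathcal E=\{k:X(t,k)>k^4\}$ has finite measure.

The identity

$$(|F|+\delta)^{-1}=(|F|+1)^{-1}+\int_\delta^1(|F|+s)^{-2}ds$$

gives $\|Y(|F|+\delta)^{-1/2}\|_{HS}^2\le\ell(\delta)^{d+1}X$. This proves (21) for $k\notin\mathcal E$.

Now let $D$ be strictly star-shaped. Translations act by unitary equivalence, so we may take the center at the origin. By the first part, some dilate $aD$ is admissible. Rescaling shows that

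$$F_{aD}(k)=F_D(ak),\qquad\|Y_{aD}(k)u\|=a^{(d-3)/2}\|Y_D(ak)u\|.$$

Hence $D$ is admissible. □

The next two inequalities are the quantitative counterparts of the two inclusions in Kirsch's range identity.

**Lemma 4.4** *Let $D$ be admissible, $k\notin\mathcal E$ and $0<\delta<1$. Let $V$ be open with $\overline V\subset D$. Then*

$$\sup_V|v_u|\le C\big(k\ell(\delta)\big)^{(d+1)/2}\|u\|_\delta,\tag{22}$$

$$\|u\|_\delta\le Ck^d\ell(\delta)^{(d+1)/2}\|Hu\|+\sqrt\delta\|u\|.\tag{23}$$

*Proof* Inequality (22) follows from (9), the bound on $\Phi$, and (21).

For (23), choose a unitary function $W$ of $S$ with $FW=|F|$. It commutes with $|F|$, so $\|Wu\|_\delta=\|u\|_\delta$. By (10) and (21),

$$\|u\|_\delta^2=-2i\kappa\langle YWu,Hu\rangle+\delta\|u\|^2\le\big(Ck^d\ell(\delta)^{(d+1)/2}\|Hu\|+\sqrt\delta\|u\|\big)\|u\|_\delta.\qquad\square$$

## 5 Limits of the Indicator Chosen by GDP

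We assume A1–A2 throughout. The noise is otherwise arbitrary and may depend on $k$.

Three geometric facts will be used. First, $\widehat D$ is open, by compactness of $\mathbb S$. Second, every compact $Z\subset\widehat D$ lies in $\widehat V$ for some open $V$ with $\overline V\subset D$, by compactness of $Z\times\mathbb S$.

Third, for $z\notin\partial D$, the lines through $z$ that meet $D$ have measure $1-\omega(z)$. Indeed, a line that meets $\overline D$ but not $D$ is tangent to $\partial D$. Its direction is, up to sign, a critical value of $y\mapsto(y-z)/|y-z|$ on $\partial D$, and Sard's theorem applies.

### 5.1 Recovery of the Visual Hull

**Theorem 5.1** *Let $D$ be admissible and $k\notin\mathcal E$. The following statements hold for both methods.*

*(a) If $Z\subset\widehat D$ is compact, then*

$$\max_Z\rho\le Ck^d\ell(\delta)^{(d+1)/2}\sqrt\delta+Ce^{-ck}.\tag{24}$$

*(b) If $k\to\infty$ and $\log(1/\delta)=o(k)$, then for every $z$,*

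$$\liminf\rho(z)\ge\tfrac12\sqrt{\omega(z)}.$$

*On each compact subset of $\{\omega>0\}$, $\rho$ is eventually bounded away from zero.*

*(c) If $k\to\infty$ and $\delta\le k^{-2d-3}$, then for $z\notin\partial D$,*

$$\limsup\rho(z)\le\sqrt{\omega(z)}.$$

*Proof* (a) Choose $V$ with $\overline V\subset D$ and $Z\subset\widehat V$. By (14) and (22),

$$\max_Z|v_u|\le Ck^d\ell(\delta)^{(d+1)/2}\|u\|_\delta+Ce^{-ck}\|u\|.$$

Multiply by $\delta_A/\mathsf m(u)$, and use (8) and $\delta_A\|u\|\le\mathsf m(u)$.

(b) Let $\Omega$ be a compact set of positive measure, consisting of directions whose lines through $z$ miss $\overline D$. Put $u=\chi_\Omega r_z$. Then $v_u(z)=|\Omega|$ and $\|u\|^2\le|\Omega|$. Lemma 3.2(b) gives $\|Hu\|\le Ce^{-ck}$, so

$$\|Fu\|=\|F^*u\|\le2\kappa\|Y\|\|Hu\|\le Ce^{-ck}.$$

Since $\||F|^{1/2}u\|^2\le\|Fu\|\|u\|$, both methods satisfy $\|A^*u\|\le Ce^{-ck}$. Therefore

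$$\rho(z)\ge\frac{\delta_A|\Omega|}{Ce^{-ck}+2\delta_A|\Omega|^{1/2}}\longrightarrow\tfrac12|\Omega|^{1/2}.$$

Let $|\Omega|$ increase to $\omega(z)$. The same $\Omega$ and the same constants work in a neighborhood of $z$, which gives the uniform statement.

(c) Let $\Omega$ be a compact set of directions whose lines through $z$ meet $D$. These lines all meet one open set $V$ with $\overline V\subset D$. We have

$$|v_u(z)|\le|\langle u,\chi_\Omega r_z\rangle|+\|1-\chi_\Omega\|\|u\|.$$

Estimate the first term by (12) with $p=1$, and proceed as in (a). It contributes to $\rho(z)$ at most the right side of (24), which tends to zero. Hence $\limsup\rho(z)\le(1-|\Omega|)^{1/2}$. Let $|\Omega|$ increase to $1-\omega(z)$. □

Part (b) already applies when the noise level is fixed. The next theorem supplies the corresponding bound on the hull, in mean square. In it, $\widetilde A$ may depend measurably on the parameters being averaged.

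**Theorem 5.2** *Let $D_t$ be an expanding family, and let $Z\subset\widehat{D_0}$ be compact. There is $C$ such that, for both methods and every fixed $\delta\in(0,1)$,*

$$\limsup_{K\to\infty}\ \mathbb E_K\int_Z\rho(z)^2dz\le C\sqrt\delta.\tag{25}$$

*For a single strictly star-shaped obstacle $D$ and compact $Z\subset\widehat D$, (25) holds with the average taken only over $k\in[K,2K]$.*

*Proof* Put $\Pi=\delta(|F|+\delta)^{-1}$ and $\pi(z,k)=\|\Pi^{1/2}r_z\|^2$. By (8), $\rho(z)^2\le4\pi(z,k)$, so it suffices to bound $\pi$. Choose $V$ with $\overline V\subset D_0$ and $Z\subset\widehat V$. By (15),

$$\int_Z\pi\,dz\le C\int_V\pi\,dz+Ce^{-ck}.$$

Let $H_Vu=v_u|_V$. By (9), $H_V=G_VY$, where $G_V:L^2(\partial D_t)\to L^2(V)$ has kernel $\Phi$. We have $\|G_V\|_{HS}\le Ck^{(d-3)/2}$, and Lemma 3.1(b) gives $\|H_V\|\le Ck^{(1-d)/2}$. Thus

$$\int_V\pi\,dz=\operatorname{tr}(G_VY\Pi H_V^*)\le\|G_V\|_{HS}\|Y\Pi\|_{HS}\|H_V\|\le Ck^{-1}\|Y\Pi\|_{HS}.$$

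For $K\ge\ell(\delta)$, (19) gives $\mathbb E_K\|Y\Pi\|_{HS}^2\le C\delta K^2$. The Cauchy–Schwarz inequality now proves (25).

Let $D$ be strictly star-shaped about the origin. Choose $a_0\in(1,5/4]$ such that $Z'=\bigcup_{1\le a\le a_0}aZ$ lies in $\widehat D$. Apply the bound just proved to $Z'$ and the family $aD$, $1\le a\le a_0$. Since $\pi_{aD}(az,k)=\pi_D(z,ak)$, for each such $a$ we have

$$\int_K^{2K}\!\!\int_{Z'}\pi_{aD}\,dz\,dk\ge\int_{5K/4}^{2K}\int_Z\pi_D\,dz\,dk.$$

This bounds the average over $[5K/4,2K]$. The same bound with $4K/5$ in place of $K$ covers the rest of $[K,2K]$. □

Thus, at a fixed noise level and high frequency, $\rho^2$ is on average $O(\sqrt\delta)$ on compact parts of the hull, including the concavities. Outside the hull it is asymptotically at least $\omega(z)/4$.

### 5.2 Recovery of the Obstacle

We now show that exponential accuracy suffices for Kirsch's method. The proof of the following lemma uses the known duality between Runge approximation and unique continuation, as in [9].

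**Lemma 5.3** *Let $Z\subset\mathbb R^d\setminus\overline D$ be compact. There are $\beta,c>0$ such that, for $z\in Z$ and $L\ge\beta k$,*

$$M:=\sup_{u\ne0}\frac{|v_u(z)|}{\|Hu\|+e^{-L}\|u\|}\ge e^{c\sqrt{kL}}.$$

*Proof* Assume $L\ge k$, and choose $R\ge1$ with $\overline D\cup Z\subset B_R$. Taking $u=r_z$ shows that $M\ge c$. By the Hahn–Banach theorem,

$$r_z=H^*\psi+f,\qquad\|\psi\|\le M,\qquad\|f\|\le e^{-L}M.$$

The radiating wave

$$w=\Phi(\cdot,z)-\int_{\partial D}\Phi(\cdot,y)\psi(y)\,ds(y)$$

has far-field pattern $f$. We show first that $w$ is small on a distant shell, and then that it is small on a sphere around $z$.

Let $f_n$ be the spherical harmonic components of $f$. For $|y|\le R$, Taylor's theorem places $r_y$ within $(kR)^n/n!$ of the polynomials of degree less than $n$. Hence

$$\|f_n\|\le\min\{e^{-L}M,\ CM(kR)^n/n!\}.$$

For $a>R$ and $\mu=n+d/2-1$, the addition theorem for $\Phi$ shows that the component $w_n$ of degree $n$ of $\theta\mapsto w(a\theta)$ satisfies

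$$\|w_n\|=c_d(k/a)^{d/2-1}|H_\mu^{(1)}(ka)|\,\|f_n\|.$$

For $x\ge1$ we have $|H^{(1)}_\mu(x)|\le e^x\Gamma(\mu+1)(2/x)^\mu$. For $\mu\ge\frac12$ this follows from Hankel's integral [21], which gives

$$|H^{(1)}_\mu(x)|\le\tfrac2\pi e^xK_\mu(x)\le\tfrac1\pi e^x\Gamma(\mu)(2/x)^\mu.$$

For $\mu=0$ it follows from $|H_0^{(1)}(x)|\le(2/\pi x)^{1/2}$. Therefore, for $8R\le a\le9R$,

$$\|w_n\|\le Ce^{9Rk}(n+1)^d\,n!\,(4kR)^{-n}\|f_n\|\le CMe^{9Rk}\min\{e^{n^2/k-L},\,e^{-n}\}.$$

Use the first bound for $n\le\frac12\sqrt{kL}$ and the second for larger $n$. Summing gives

$$\|w\|_{L^2(8R<|x|<9R)}\le CM\exp\big(9Rk-\tfrac12\sqrt{kL}\big).$$

By compactness we may restrict $z$ to a ball $z_0+B_h$, where $z_0+\overline{B_{3h}}$ lies in $B_R\setminus\overline D$. Let $\Sigma$ be the sphere of radius $2h$ about $z_0$. Choose a bounded connected open set $\mathcal O$ that contains $\Sigma$ and the shell, and whose closure avoids $\overline D$ and $z_0+\overline{B_h}$. This is possible because the exterior of $D$ is connected.

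The function $w(x)e^{ks}$ is harmonic on $\mathcal O\times(-1,1)$ and is bounded there by $CMe^{Ck}$. For a harmonic function on a connected open set, the $C^1$ norm on a compact subset is at most a constant times

$$\|\cdot\|_{L^2(\text{ball})}^\alpha\,\|\cdot\|_\infty^{1-\alpha},$$

where $\alpha\in(0,1)$ and the constant depend only on the sets [1]. Taking the ball over the shell, we obtain

$$\max_\Sigma(|w|+|\nabla w|)\le CM\exp\big(Ck-\tfrac\alpha2\sqrt{kL}\big).$$

For the plane wave $e(x)=e^{ikx_1}$, Green's formula gives

$$\int_\Sigma(w\,\partial_\nu e-e\,\partial_\nu w)\,ds=e(z),$$

which has modulus one. Hence $1\le CM\exp(Ck-\frac\alpha2\sqrt{kL})$. The assertion follows when $\beta$ is large. □

**Theorem 5.4** *Let $D$ be admissible and $k\notin\mathcal E$, and consider Kirsch's method.*

*(a) If $Z\subset D$ is compact, then for every noise level,*

$$\max_ZN\le C\big(k\ell(\delta)\big)^{(d+1)/2}.$$

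*(b) If $Z\subset\mathbb R^d\setminus\overline D$ is compact, there are $\beta,c>0$ such that $\delta_A\le e^{-\beta k}$ implies*

$$\min_ZN\ge\exp\Big(c\sqrt{k\log(1/\delta_A)}\Big).$$

*Proof* Here $\sqrt\delta=\delta_A$, so (a) follows from (22) and (8).

For (b), put $L=\log(1/\delta_A)$. By A2 and (23),

$$\mathsf m(u)\le\|Au\|+2\delta_A\|u\|\le3\|u\|_\delta\le C(kL)^d\big(\|Hu\|+e^{-L}\|u\|\big).$$

Apply Lemma 5.3. Since $kL\ge\beta$, the factor $C(kL)^d$ is absorbed by increasing $\beta$ and reducing $c$. □

At a point of $\widehat D\setminus\overline D$, Theorems 5.1(a) and 5.4(b) locate the transition of Kirsch's indicator up to a constant in the exponent. The indicator is polynomially bounded in $k$ when $\delta_A\ge e^{-ck}$. It is exponentially large in $k$ when $\delta_A\le e^{-\beta k}$.

Both limits are produced by a single reconstruction rule,

$$\mathcal R=\Big\{z:\ \rho(z)\le\sqrt\delta\,\big(k\ell(\delta)\big)^{d+1}\Big\}.\tag{26}$$

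**Corollary 5.5** *Let $D$ be admissible, and consider a sequence of data with $k\notin\mathcal E$.*

*(a) Suppose that $k\to\infty$, $\delta\le k^{-2d-3}$ and $\log(1/\delta)=o(k)$. For either method, $\mathcal R$ eventually contains any given compact subset of $\widehat D$ and misses any given compact subset of $\{\omega>0\}$.*

*(b) Suppose that $\log(1/\delta)/k\to\infty$. For Kirsch's method, $\mathcal R$ eventually contains any given compact subset of $D$ and misses any given compact subset of $\mathbb R^d\setminus\overline D$.*

*Proof* In (a), the cut-off in (26) tends to zero and eventually exceeds the right side of (24). Apply Theorem 5.1(a) and (b).

In (b), we have $k\ell(\delta)\to\infty$, and (26) reads $N\le(k\ell(\delta))^{d+1}$. Apply Theorem 5.4. □

## 6 Examples

If $D\subset\mathbb R^2$ is connected, a line misses $D$ only if $D$ lies on one side of it. So $\widehat D$ is the convex hull of $D$, and $\omega>0$ exactly outside its closure. For disconnected obstacles the visual hull can have additional components.

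**Example 1: The kite**

The usual kite [6] has boundary

$$x(t)=(\cos t+0.65\cos2t-0.65,\ 1.5\sin t),\qquad 0\le t\le2\pi.$$

A computation gives

$$x_1x_2'-x_2x_1'=1.5\,(1+1.3\sin^2t\cos t)>0.$$

The kite is therefore strictly star-shaped, and all the results above apply. In the regime of Corollary 5.5(a), both methods return its convex hull.

For instance, $z=(-1.25,0)$ lies outside the closed kite but inside its convex hull. For large $k\notin\mathcal E$, Kirsch's method with the rule (26) accepts $z$ whenever $\delta_A\ge e^{-ck}$. It rejects $z$ whenever $\delta_A\le e^{-\beta k}$.

**Example 2: A phantom obstacle**

Let $e_1,e_2,e_3$ be planar unit vectors at mutual angles of $120^\circ$. Let $D$ be the union of the three discs of radius $a$ centered at these points, with $\frac12<a<\frac34$. By Theorem 4.3, $D$ is admissible for almost every $a$.

Seen from the origin, each disc subtends a half-angle $\arcsin a>30^\circ$. Every line through the origin therefore meets $D$, and $\widehat D$ contains a neighborhood of the origin.

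On the other hand, the three lines $x\cdot e_j=\frac14$ miss $\overline D$. They bound a triangle that contains the origin and is disjoint from the discs, and $\omega>0$ on its boundary. In the regime of Corollary 5.5(a), the reconstruction thus eventually has a component around the origin, separated from all three discs, where there is no scatterer.

## 7 Conclusions

We determined the set imaged by GDP-regularized sampling when the wavenumber and the noise level vary together. For admissible sound-soft obstacles, and outside a set of wavenumbers of finite measure, Kirsch's method changes from recovering the visual hull to recovering the obstacle when $\log(1/\delta)$ passes the order of $k$. The contrast bound on the hull holds for every data operator, so it cannot be removed by solving the discrepancy equation more accurately.

These results concern the indicator. They do not say that the far-field data contain no stable information about concavities, nor do they exclude that bounded variations of the indicator within the hull reflect the shape. We have not determined the exact constant in the exponential threshold, and we have not proved the analogue of Theorem 5.4 for LSM. It also remains open whether every smooth obstacle is admissible.
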